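# A short proof of order optimality for adaptively discretized Tikhonov-Phillips regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of a theorem of Maaß, Pereverzev, Ramlau and Solodky. Suppose that $A$ and $A^*$ are smoothing of order $r$, and that the solution of $Ax=y$ is $(A^*A)^\nu v$ with $\|v\|\le\rho$ and $0<\nu\le 1/2$. Then their adaptive sparse discretization of Tikhonov-Phillips regularization, stopped by the discrepancy principle with a constant $d>2$, has the optimal order of accuracy $\delta^{2\nu/(2\nu+1)}$. We treat the residual as a second unknown, so that one sum of two squares controls the effect of noise and discretization on both the solution and the discrepancy. The assumptions and the constants of the algorithm are the original ones.

## 1 Introduction

Our purpose is to simplify the convergence analysis of an adaptive method for the ill-posed linear equation

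$$Ax=y, \tag{1}$$

where the data $y_\delta$ satisfy $\|y-y_\delta\|\le\delta$. The method replaces $A$ by a finite rank operator $A_n$ and computes

$$x^\delta_{\alpha,n}=(\alpha I+A_n^*A_n)^{-1}A_n^*y_\delta \tag{2}$$

for $\alpha=\alpha_0,q\alpha_0,q^2\alpha_0,\dots$, until Morozov's criterion [6], $\|A_nx^\delta_{\alpha,n}-y_\delta\|\le d\delta$, is met.

Projection methods with a level $n$ fixed in advance were analysed in [10]. A sparse choice of $A_n$, the hyperbolic cross, was proposed in [9], and a level depending on $\alpha$ in [5]. Maaß, Pereverzev, Ramlau and Solodky combined the two and proved that the optimal order of accuracy is retained [4, Theorem 2]. Related schemes have since been studied for iterated Tikhonov regularization [13] and for semiiterative methods [3].

The proof in [4] starts from bounds for $A^*A-A_n^*A_n$, $AA^*-A_nA_n^*$ and $(A-A_n)^*A$. One resolvent computation, following [7], estimates the error. A second one, following [5], estimates the discrepancy. The conclusion also uses a comparison of consecutive residuals from [5] and a spectral inequality from [8]. In [3] the concluding step is more direct, but error and discrepancy again have separate perturbation arguments.

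The idea of the present proof is to keep the residual $w=y_\delta-A_nx$ as an unknown and to write (2) as

$$w+A_nx=y_\delta,\qquad \alpha x-A_n^*w=0. \tag{3}$$

We subtract the corresponding equations for $A$ and $y$, take squared norms and add. The mixed terms cancel, and the resulting inequality replaces both resolvent computations. Since (3) is linear in $A_n$, the differences $A^*A-A_n^*A_n$ and $AA^*-A_nA_n^*$ never arise. A single approximation estimate, applied to $A$ and to $A^*$, is enough. No comparison of consecutive residuals is needed, and the proof quotes no result from regularization theory.

The tools themselves are known. System (3) is the augmented system of damped least squares, see [12], and the cancellation is of the kind used in the hypercircle method [11]. The closest inequality we know is that of Clason, Kaltenbacher and Wachsmuth [1, (3.3) and Proposition 3.1]. They use convex duality to bound the discretization errors of a Tikhonov minimizer and of its residual together. Our Lemma 1 is the usual hyperbolic cross argument, and its first bound appears with a larger constant in [4, Lemma 1]. The concluding step is the classical analysis of the discrepancy principle by interpolation [14], [2, Section 4.3], used also in [3]. What this note contributes is the reduction of the whole perturbation analysis of [4] to Lemma 2 below.

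## 2 Notation and assumptions

The setting is that of [4]. Let $H$ be a Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For some $r>0$ let $H^r\ne\{0\}$ be a subspace with a norm $\|\cdot\|_{H^r}\ge\|\cdot\|$. Let $P_j$ be the orthogonal projections onto finite dimensional spaces $V_0\subset V_1\subset\dots\subset H$ such that

$$\|I-P_j\|_{H^r\to H}\le c_r2^{-rj},\qquad \dim V_j\sim 2^{sj},$$

where $c_r\ge1$ and $s\ge1$. The dimensions matter only for the cost. We put $P_{-1}=0$.

For $\gamma\ge1$, $\rho>0$ and $0<\nu\le1/2$, the class $\Phi^{r,\nu}_{\gamma,\rho}$ consists of the equations (1) with

$$\|A\|_{H\to H^r}+\|A^*\|_{H\to H^r}\le\gamma \tag{4}$$

and

$$y=Ax^\dagger,\qquad x^\dagger=(A^*A)^\nu v,\qquad \|v\|\le\rho. \tag{5}$$

Throughout, (1) belongs to this class, $\delta>0$ and $\|y-y_\delta\|\le\delta$. Condition (4) gives $\|A\|\le\gamma$ and

$$\|(I-P_j)A\|\le c_r\gamma2^{-rj},\qquad \|(I-P_j)A^*\|\le c_r\gamma2^{-rj}\qquad (j\ge-1). \tag{6}$$

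In particular $A$ is compact. We abbreviate

$$\theta=\frac1{2\nu+1},\qquad\text{so that}\qquad 1-\theta=\frac{2\nu}{2\nu+1}.$$

We recall the standard reason why the order $\delta^{1-\theta}$ cannot be improved. Take $u\in H^r$ with $\|u\|=1$ and put $A=\sigma(\cdot,u)u$ with $\sigma=(\delta/\rho)^\theta$. For small $\delta$ this operator satisfies (4). The two solutions $\pm\rho\sigma^{2\nu}u$ satisfy (5) and are both compatible with $y_\delta=0$. Hence every method has an error of at least $\rho\sigma^{2\nu}=\rho^\theta\delta^{1-\theta}$ for one of them.

## 3 Tikhonov-Phillips regularization with exact operator and exact data

For $\alpha>0$ let $x_\alpha=(\alpha I+A^*A)^{-1}A^*y$. Its error and residual are

$$e_\alpha=x^\dagger-x_\alpha=\alpha(\alpha I+A^*A)^{-1}x^\dagger,\qquad w_\alpha=y-Ax_\alpha=Ae_\alpha,$$

and the counterpart of (3) is

$$w_\alpha+Ax_\alpha=y,\qquad \alpha x_\alpha-A^*w_\alpha=0. \tag{7}$$

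We collect the familiar estimates for these vectors. Let $\{u_i\}$ be an orthonormal basis of $(\ker A)^\perp$ with $A^*Au_i=\sigma_i^2u_i$, $\sigma_i>0$. With $f_i=\alpha/(\alpha+\sigma_i^2)$ we have

$$\|e_\alpha\|^2=\sum_i\sigma_i^{4\nu}f_i^2|(v,u_i)|^2,\qquad \|w_\alpha\|^2=\sum_i\sigma_i^{4\nu+2}f_i^2|(v,u_i)|^2 .$$

Since $\sigma_i^{2\nu}\le\gamma$, $f_i\le1$ and $\sigma_if_i\le\sqrt\alpha/2$,

$$\|e_\alpha\|\le\gamma\rho,\qquad \|w_\alpha\|\le\tfrac12\gamma\rho\sqrt\alpha. \tag{8}$$

Since $\sigma_i^{2\nu+1}\alpha^{1/2-\nu}\le\max\{\sigma_i^2,\alpha\}\le\alpha+\sigma_i^2$ for $0<\nu\le1/2$,

$$\|w_\alpha\|\le\rho\,\alpha^{\nu+1/2}. \tag{9}$$

Finally, $4\nu=(4\nu+2)(1-\theta)$, and the weights $f_i^2|(v,u_i)|^2$ have sum at most $\rho^2$. Hölder's inequality therefore gives

$$\|e_\alpha\|\le\rho^\theta\|w_\alpha\|^{1-\theta}. \tag{10}$$

## 4 The adaptive discretization scheme

Fix an integer $n\ge1$ and write $Q_j=P_j-P_{j-1}$ for $0\le j\le2n$. The discretization used in [4] is

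$$A_n=\sum_{j=0}^{2n}Q_jAP_{2n-j}=\sum_{\substack{i,j\ge0\\ i+j\le2n}}Q_jAQ_i. \tag{11}$$

**Lemma 1** *Let $A$ satisfy (4) and put $\varepsilon_n=2^{r+2}c_r^2\gamma^2\,n2^{-2nr}$. Then*

$$\|(A-A_n)^*A\|\le\varepsilon_n,\qquad \|(A-A_n)A^*\|\le\varepsilon_n .$$

**Proof.** Put $Q_{2n+1}=I-P_{2n}$. Then $Q_0+\dots+Q_{2n+1}=I$, and so $A-A_n=\sum_{j=0}^{2n+1}Q_jA(I-P_{2n-j})$. Since $Q_j^*=Q_j=Q_j(I-P_{j-1})$, we obtain

$$(A-A_n)^*A=\sum_{j=0}^{2n+1}\big[(I-P_{2n-j})A^*\big]\,Q_j\,\big[(I-P_{j-1})A\big].$$

There are $2n+2\le4n$ terms, and by (6) each has norm at most $c_r^2\gamma^22^{-r(2n-1)}$. This proves the first bound. The second is the first applied to $A^*$, because $A^*$ satisfies (4) and $(A^*)_n=(A_n)^*$ by (11). ∎

The algorithm of [4] has parameters $\alpha_0>0$, $0<q<1$ and $d>2$, and does not use $\nu$. For $m=0,1,2,\dots$ it performs the following steps.

1. Set $\alpha=\alpha_m=q^m\alpha_0$ and choose an integer $n=n_m\ge1$ with
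$$\gamma\rho\,\varepsilon_n\le\delta\sqrt\alpha. \tag{12}$$
2. Assemble $A_n$ and compute $x^\delta_{\alpha,n}$ from (2).
3. Stop if the residual $w^\delta_{\alpha,n}=y_\delta-A_nx^\delta_{\alpha,n}$ satisfies
$$\|w^\delta_{\alpha,n}\|\le d\delta. \tag{13}$$

Written out, (12) reads $n2^{-2nr}\le4c_{r,\gamma,\rho}^{-1}\delta\sqrt\alpha$ with $c_{r,\gamma,\rho}=2^{r+4}c_r^2\gamma^3\rho$. This is rule (19) of [4], with the same constant. There it is stated as an equation, which need not have an integer solution. We allow every level satisfying the inequality.

The next lemma contains all that we need to know about noise and discretization.

**Lemma 2** *Assume (4), (5) and $\|y-y_\delta\|\le\delta$. If $\alpha>0$ and $n\ge1$ satisfy (12), then*

$$\|w^\delta_{\alpha,n}-w_\alpha\|^2+\alpha\,\|x^\delta_{\alpha,n}-x_\alpha\|^2\le(2\delta)^2 .$$

**Proof.** Put $g=w^\delta_{\alpha,n}-w_\alpha$, $h=x^\delta_{\alpha,n}-x_\alpha$ and $E=A-A_n$. Subtracting (7) from (3) gives

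$$g+A_nh=y_\delta-y+Ex_\alpha,\qquad \alpha h-A_n^*g=-E^*w_\alpha .$$

We have $x_\alpha=\alpha^{-1}A^*w_\alpha$ and $w_\alpha=Ae_\alpha$. Hence Lemma 1, (8) and (12) yield

$$\|Ex_\alpha\|\le\alpha^{-1}\varepsilon_n\|w_\alpha\|\le\delta/2,\qquad \|E^*w_\alpha\|\le\varepsilon_n\|e_\alpha\|\le\delta\sqrt\alpha .$$

When the two squares in the middle of the next line are expanded, the mixed terms $\pm2\operatorname{Re}(g,A_nh)$ cancel. Therefore

$$\|g\|^2+\alpha\|h\|^2\;\le\;\|g+A_nh\|^2+\alpha^{-1}\|\alpha h-A_n^*g\|^2\;\le\;\big(\tfrac32\delta\big)^2+\delta^2\;\le\;4\delta^2 . \qquad ∎$$

## 5 Accuracy and complexity of the scheme

**Theorem** ([4, Theorem 2], with explicit constants) *Let (1) belong to $\Phi^{r,\nu}_{\gamma,\rho}$ with $0<\nu\le1/2$. Let $\delta>0$, $\|y-y_\delta\|\le\delta$, $\alpha_0>0$, $0<q<1$ and $d>2$. Then the algorithm stops at a finite index $N$, and with $\theta=1/(2\nu+1)$*

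$$\|x^\dagger-x^\delta_{\alpha_N,n_N}\|\le\left((d+2)^{1-\theta}+\frac{2}{\sqrt q\,(d-2)^\theta}\right)\rho^\theta\delta^{1-\theta}+\frac{2\delta}{\sqrt{\alpha_0}} . \tag{14}$$

*In particular, for $\delta\le\rho$ the error is at most $C\rho^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}$, where $C$ depends only on $d$, $q$ and $\alpha_0$. Thus the algorithm has the optimal order of accuracy on each of these classes.*

**Proof.** If (13) fails at step $m$, then Lemma 2 and (9) give

$$(d-2)\delta<\|w_{\alpha_m}\|\le\rho\,\alpha_m^{\nu+1/2}.$$

As $\alpha_m\to0$, the algorithm stops at some index $N$. Either $N=0$, or the last inequality holds for $\alpha_{N-1}=\alpha_N/q$. Hence

$$\sqrt{\alpha_N}\ge\min\Big\{\sqrt{\alpha_0},\ \sqrt q\,\big((d-2)\delta/\rho\big)^\theta\Big\}. \tag{15}$$

At step $N$, Lemma 2 and (13) give $\|w_{\alpha_N}\|\le(d+2)\delta$. By (10) and Lemma 2,

$$\|x^\dagger-x^\delta_{\alpha_N,n_N}\|\le\|e_{\alpha_N}\|+\|x_{\alpha_N}-x^\delta_{\alpha_N,n_N}\|\le\rho^\theta\big((d+2)\delta\big)^{1-\theta}+\frac{2\delta}{\sqrt{\alpha_N}} .$$

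Inserting (15) proves (14). The bound for $\delta\le\rho$ follows from $\delta\le\rho^\theta\delta^{1-\theta}$ and $1/2\le\theta<1$. ∎

The cost estimate of [4] follows from (15) by the count made there, which we include for completeness. Fix all parameters except $\delta$, let $\delta\to0$, and take for $n_m$ the least level allowed by (12). Let $\{\varphi_k\}$ be an orthonormal system whose initial segments span the spaces $V_j$. By (11), the number of inner products $(\varphi_k,A\varphi_l)$ and $(\varphi_k,y_\delta)$ used at level $n$ is at most

$$\sum_{j=0}^{2n}\dim V_j\,\dim V_{2n-j}+\dim V_{2n}=O(n2^{2ns}).$$

By (15) there is a constant $c>0$ such that $\delta\sqrt{\alpha_m}\ge c\,\delta^{1+\theta}$ for all $m\le N$. Since $n2^{-2nr}=O(2^{-nr})$, it follows that $n_m=O(\log\frac1\delta)$. Moreover, either $n_m=1$ or (12) fails for $n_m-1$, so that $2^{2n_mr}=O(\delta^{-1-\theta}\log\frac1\delta)$. Each step therefore uses

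$$O\Big(\delta^{-\frac{2s(\nu+1)}{r(2\nu+1)}}\,\log^{1+s/r}\frac1\delta\Big) \tag{16}$$

inner products. By (15) there are $O(\log\frac1\delta)$ steps, which gives the total stated in [4], with $\log^{2+s/r}$ in place of $\log^{1+s/r}$. The sets of inner products are nested in $n$, so (16) itself bounds the total if they are stored, compare [3, Theorem 4.2]. For every $0<\nu\le1/2$ both bounds are of smaller order than $\delta^{-2s/r}$, the count for the standard projection method with a predetermined level and unknown $\nu$ [4, Section 3].
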